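\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{When Is Spectral Constrained Clustering Accurate?\\ An Electrical Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-way clustering with a must-link graph $G$ and a cannot-link graph $H$ relaxes to a generalized eigenvalue problem. We determine the graphs $G$ on which this relaxation is accurate for every $H$. Let $\tau$ be the largest product of the minimum cut and the effective resistance between two vertex sets of $G$. The worst gap over all $H$ lies between $\tau$ and $O(\tau^2)$, whatever the size and conductance of $G$, and both ends are attained. A rounding by minimum cuts achieves the upper bound, while the Cheeger sweep does not. The same parameter characterizes the graphs whose cut approximations are automatically spectral approximations.
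\end{abstract}

\section{Introduction}

In constrained clustering the data are usually fixed before the domain knowledge arrives. One data set may be clustered many times, under constraints that cannot be predicted. It is therefore useful to know whether a method can be trusted on given data, whichever constraints are supplied later.

Cucuringu, Koutis, Chawla, Miller and Peng~\cite{CKCMP} place the data and the must-link (ML) constraints in a graph $G$, place the cannot-link (CL) constraints in a graph $H$, and solve $L_Gx=\lambda L_Hx$. Their generalized Cheeger inequality bounds the loss of this relaxation by $O(1/\phi(G))$, where $\phi(G)$ is the conductance. The bound does not depend on $H$, so expanders are safe for all CL constraints. But a graph with pronounced clusters has small conductance, and there the bound says little. We ask: \textbf{which graphs are safe for all CL constraints?}

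The answer is given by one parameter $\tau(G)$, which compares minimum cuts with effective conductances. We show that the worst loss on $G$ is at least $\tau$ and at most $O(\tau^2)$, and that the square is necessary. Our inequality implies the generalized Cheeger inequality up to a constant factor, and it gives constant loss on many graphs of arbitrarily small conductance. It also has two consequences:
(i) on every family of safe graphs, a constant-factor approximation to the best constrained cut can be recovered from the eigenvector in polynomial time, although all its sweep cuts can be off by a factor $n^{0.99}$;
(ii) a graph that preserves the cuts of $G$ within $1\pm\varepsilon$ also preserves its Laplacian quadratic form within $1\pm O(\tau\sqrt\varepsilon)$, for $\varepsilon\le\tau^{-2}$.

\section{Problem definition}\label{sec:pdef}

Throughout, $G=(V,E,w)$ is a connected graph with positive weights and $n\ge2$ vertices. Its degree vector is $d$, its diagonal degree matrix is $D$, and $\lambda_2$ is the second smallest eigenvalue of $D^{-1/2}L_GD^{-1/2}$. We write $\cut_G(S)$ for the weight of the edges leaving $S$. For a weighted graph $H$ on $V$ with at least one edge, the discrete problem and its relaxation have the values
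\[
\phi(G,H)=\min_{S\subseteq V}\frac{\cut_G(S)}{\cut_H(S)},\qquad
\lambda(G,H)=\min_{x\in\R^V}\frac{x^TL_Gx}{x^TL_Hx},
\]
where only positive denominators are considered. Indicator vectors show that $\lambda(G,H)\le\phi(G,H)$. We study the \emph{worst-case gap}
\[
\rho(G)=\sup_H\frac{\phi(G,H)}{\lambda(G,H)}.
\]
Equivalently, $\rho(G)$ is the least number such that $\cut_H\le\cut_G$ implies $L_H\preceq\rho(G)L_G$.

\section{Replacing conductance}\label{sec:length}

For disjoint nonempty $A,B\subseteq V$, let $\operatorname{mincut}(A,B)$ be the least weight of a cut separating them. Let $R_{\rm eff}(A,B)$ be the effective resistance between them after each is contracted to a vertex. We define the \textbf{electrical length} of $G$ as
\[
\tau(G)=\max_{A,B}\ \operatorname{mincut}(A,B)\cdot R_{\rm eff}(A,B).
\]
It is unchanged when all weights are scaled, and for an unweighted path it is the number of edges.

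A large electrical length always produces bad constraints. Take a maximizing pair $A,B$ and decompose a maximum flow from $A$ to $B$ into paths. For each path, put an edge between its two ends, with weight equal to the flow on the path. Call the resulting graph $H_0$. Since the flow respects the capacities $w$, we have $\cut_{H_0}\le\cut_G$. If $x$ is the electrical potential with value $1$ on $A$ and $0$ on $B$, then $x^TL_Gx=1/R_{\rm eff}(A,B)$ and $x^TL_{H_0}x=\operatorname{mincut}(A,B)$. Hence
\begin{equation}\label{eq:lower}
x^TL_{H_0}x=\tau(G)\,x^TL_Gx\qquad\text{and}\qquad\rho(G)\ge\tau(G).
\end{equation}
A general $H$ can act on many pairs of regions and at many scales at once. Our main result is that this freedom creates no new obstruction:
\begin{center}
\emph{If some CL constraints defeat the relaxation, then so do constraints that come from one flow.}
\end{center}

The definition needs sets rather than single vertices. In the $N\times N\times N$ grid, any two vertices have minimum cut at most $6$ and resistance $O(1)$~\cite{CRRST}, while two opposite faces show that $\tau\ge N-1$.

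\section{Related Work}

The closest result is the bound $\rho(G)=O(1/\phi(G))$ of~\cite{KMP,CKCMP}. Fabila Carrasco and Sun~\cite{FS} prove another Cheeger-type inequality for constrained clustering, in terms of spectral properties of both graphs. Guruswami and Sinop~\cite{GS} approximate $\phi(G,H)$ through the Lasserre hierarchy when the generalized eigenvalues grow quickly. Trevisan~\cite{Tre} rules out a Cheeger-type approximation for general pairs under the Unique Games Conjecture, and uses a long path to defeat the spectral relaxation. We know of no earlier condition on $G$ that is both necessary and sufficient for a bounded gap.

More is known for standard clustering, where $H$ has weights $d_ud_v/\vol(V)$. Kwok et al.~\cite{KLLOT} bound that gap by higher eigenvalues, and we borrow from them the idea of approximating a vector by a step function. Schild~\cite{Sch} shows that resistances between sets determine $\lambda_2$ up to a constant, in the spirit of Maz'ya's capacitary inequalities~\cite{Maz}. His theorem implies a gap of $O(\tau)$ for this particular $H$. Theorem~\ref{thm:sharp} shows that a linear bound is false for general $H$.

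Rounding a vector by a minimum cut between its two ends is an established heuristic; see Lang~\cite{Lang} and the related cut improvement method of Andersen and Lang~\cite{AL}. Lower bounds for sweep cuts in standard clustering appear in~\cite{GM,GO}. Our lower bound has the additional feature that the relaxation is accurate for every $H$.

Spielman and Teng~\cite{ST} showed by example that a cut sparsifier~\cite{BK} need not be a spectral sparsifier. Chen, Shi and Trevisan~\cite{CST} separated the sizes needed for the two notions. A passage from cuts to spectra is given by the converse of the expander mixing lemma, due to Bilu and Linial~\cite{BL}, where the reference graph is complete. In Theorem~\ref{thm:sparsifier} the reference graph is arbitrary.

Our main proof adapts the self-improvement argument of Gehring~\cite{Geh}; see~\cite{KZ} for a self-improvement theorem for Poincar\'e inequalities. The function $T$ below is an approximation functional in the sense of real interpolation, a theory that Milman~\cite{Mil} connected with Gehring's lemma.

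\section{Algorithm and its derivation}

\subsection{Energies and capacities}

For $x\in\R^V$ and an edge $e=uv$, write $\nabla_ex=|x_u-x_v|$. For $p\ge1$ and disjoint $A,B\subseteq V$, define
\[
\E_p(x)=\sum_{e}w_e(\nabla_ex)^p,\qquad
\cp_p(A,B)=\min\{\E_p(x):x=1\text{ on }A,\ x=0\text{ on }B\}.
\]
A superscript, as in $\E_p^H$, indicates a graph other than $G$. We have $\E_2(x)=x^TL_Gx$ and
\begin{equation}\label{eq:coarea}
\E_1(x)=\int_{\R}\cut_G(\{x>s\})\,ds.
\end{equation}
Thus $\cp_1=\operatorname{mincut}$, while $\cp_2=1/R_{\rm eff}$. All capacities vanish if $A$ or $B$ is empty. So $\tau=\tau(G)$ is the least constant with $\cp_1\le\tau\cp_2$ for all pairs, and indicator vectors show that $\tau\ge1$. For nonempty $A,B$, we call the minimizer for $\cp_2(A,B)$ the \emph{potential} of the pair. It takes values in $[0,1]$, and $L_Gx$ vanishes outside $A\cup B$ when $x$ is this potential.

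\subsection{The flow sweep}

Fix a vector $x$. For an interval $I=[a,b]$ with $a<b$, let $S_I$ minimize $\cut_G$ among the sets that contain $\{x\ge b\}$ and avoid $\{x\le a\}$. We make one choice for each such pair of level sets and put $c(I)=\cut_G(S_I)$. Enlarging $I$ removes constraints, so it cannot increase $c(I)$.

The \emph{flow sweep} of $x$ returns the set $S_I$ with the smallest ratio $\cut_G/\cut_H$. It uses at most $\binom n2$ minimum cut computations and does not need to know $\tau$.

\subsection{The cost of rounding}

The quality of the flow sweep depends on how well $x$ can be approximated by vectors of small total variation. Define
\[
T(x,t)=\min\{\E_1(y):\|x-y\|_\infty\le t\},\qquad
W(x)=\int_0^\infty T(x,t)\,dt,\qquad
\gamma(G)=\sup_x\frac{4W(x)}{\E_2(x)},
\]
where the supremum is over nonconstant vectors.

\begin{lemma}\label{lem:round}
If $x^TL_Hx>0$, then the flow sweep of $x$ returns a set $S$ with
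\[
\frac{\cut_G(S)}{\cut_H(S)}\le\gamma(G)\,\frac{x^TL_Gx}{x^TL_Hx}.
\]
In particular, $\rho(G)\le\gamma(G)$.
\end{lemma}

\begin{proof}
Let $t>0$ and let $y$ attain $T(x,t)$. For all but finitely many $s$, the set $\{y>s\}$ contains $\{x\ge s+t\}$ and avoids $\{x\le s-t\}$. By~\eqref{eq:coarea},
\[
\int_0^\infty\!\!\int_\R\cut_G(S_{[s-t,s+t]})\,ds\,dt\le W(x).
\]
An edge $e=uv$ of $H$ is cut by $S_I$ whenever $I$ lies between $x_u$ and $x_v$. The corresponding pairs $(s,t)$ have measure $\int_0^\infty(\nabla_ex-2t)_+\,dt=(\nabla_ex)^2/4$. So the same double integral with $\cut_H$ is at least $x^TL_Hx/4$. The smallest ratio is at most the ratio of the two integrals.
\end{proof}

\section{A Cheeger inequality for the worst-case gap}\label{sec:main}

It remains to bound $\gamma$, a quantity in which $H$ no longer appears.

\begin{theorem}\label{thm:main}
Every connected weighted graph $G$ with electrical length $\tau$ satisfies
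\[
\tau\ \le\ \rho(G)\ \le\ \gamma(G)\ \le\ \tau\cdot\min\left\{336\,\tau,\ \ 8+8\ln\frac n\tau,\ \ 80\ln\Bigl(1+\frac1{\tau\sqrt{\lambda_2}}\Bigr)\right\}.
\]
In particular, for every $H$ and every $x$ with $x^TL_Hx>0$,
\[
\frac{x^TL_Gx}{x^TL_Hx}\ge\frac{\phi(G,H)}{336\,\tau^2},
\]
and the flow sweep of $x$ finds a cut that certifies this inequality.
\end{theorem}

The third upper bound is at most $80/\sqrt{\lambda_2}$, and $\lambda_2\ge\phi(G)^2/2$ by the classical Cheeger inequality. The theorem therefore contains the bound $\rho(G)=O(1/\phi(G))$. Each of its estimates is sharp up to a constant.

\begin{theorem}\label{thm:sharp}
For all integers $m\ge2$ and $0\le h\le m$ there is a weighted path with
\[
\tau=m,\qquad n=(m+1)2^h,\qquad \frac1{\tau\sqrt{\lambda_2}}\le2^{h+2},\qquad \rho\ge\frac{m(h+1)}8.
\]
\end{theorem}

On these paths the second and third upper bounds are tight for every $h$. Taking $h=0$ gives $\rho=\Theta(\tau)$, and taking $h=m$ gives $\rho=\Theta(\tau^2)$.

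The quantity $\gamma$ also controls two-sided approximation. A weighted graph $\tilde G$ on $V$ is an \emph{$\varepsilon$-cut approximation} of $G$ if $|\cut_{\tilde G}(S)-\cut_G(S)|\le\varepsilon\cut_G(S)$ for all $S$. It is a \emph{$\delta$-spectral approximation} if $(1-\delta)L_G\preceq L_{\tilde G}\preceq(1+\delta)L_G$. We do not require $\tilde G$ to be a subgraph of $G$.

\begin{theorem}\label{thm:sparsifier}
If $\tilde G$ is an $\varepsilon$-cut approximation of $G$ with $0<\varepsilon<1$, then for all $x$,
\[
\Bigl|\sqrt{x^TL_{\tilde G}x}-\sqrt{x^TL_Gx}\Bigr|\ \le\ 2\sqrt{\varepsilon\gamma(G)}\,\sqrt{x^TL_Gx}\ \le\ 37\,\tau\sqrt\varepsilon\,\sqrt{x^TL_Gx}.
\]
The order $\sqrt\varepsilon$ is optimal, already on three vertices.
\end{theorem}

\begin{corollary}
For a family of connected weighted graphs, the following are equivalent.
\begin{enumerate}
\item[(a)] The electrical length $\tau$ is bounded on the family.
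\item[(b)] The worst-case gap $\rho$ is bounded on the family.
\item[(c)] For every $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-cut approximation of a graph in the family is a $\delta$-spectral approximation of it.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) and (b) are equivalent, and Theorem~\ref{thm:sparsifier} shows that (a) implies (c). The graph $G+\varepsilon H_0$ is an $\varepsilon$-cut approximation of $G$, and its spectral error is at least $\varepsilon\tau$ by~\eqref{eq:lower}. So (c) implies $\tau\le\delta/\varepsilon$.
\end{proof}

Theorem~\ref{thm:main} is proved in section~\ref{sec:proof}. The remaining statements, including those of the next section, are proved in section~\ref{sec:additional}.

\section{Examples}

\subsection{A negative finding}

Minimum cuts cannot be replaced by the Cheeger sweep in Theorem~\ref{thm:main}. Here a sweep cut of $x$ is any prefix of the vertices sorted by $x$, with ties broken arbitrarily.

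\begin{theorem}\label{thm:sweep}
For every $\delta>0$ there are arbitrarily large pairs $G,H$ with $\tau(G)=O_\delta(1)$ such that every sweep cut of every minimizer of $x^TL_Gx/x^TL_Hx$ has ratio at least $n^{1-\delta}\phi(G,H)$.
\end{theorem}

\subsection{Clustered data}

Well-connected clusters can be contracted when estimating the electrical length.

\begin{proposition}\label{prop:clusters}
Let $V_1,\dots,V_r$ partition $V$, with $r\ge2$, and let $Q$ be the graph obtained by contracting each $V_i$. Suppose that $0<\mu\le1$ and that, for every $i$ and $x$,
\[
\E_2^{G[V_i]}(x)\ge\mu\min_{a\in\R}\sum_{v\in V_i}d_v(x_v-a)^2.
\]
Then $\tau(G)\le63\,\tau(Q)/\mu$.
\end{proposition}

The hypothesis holds with constant $\mu$ if every cluster induces an expander and every vertex has a constant fraction of its degree inside its cluster. If $Q$ is an expander or has a bounded number of vertices, we get $\rho(G)=O(1)$, however light the edges between the clusters are. Such a graph can have $\Omega(n)$ normalized eigenvalues arbitrarily close to zero.

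\subsection{Labeled points}

In the experiments of~\cite{CKCMP}, the constraints come from class labels on some of the vertices. The merging step of that paper sets $G=G_D+\hat G_{ML}$, where $G_D$ is the data graph and $\hat G_{ML}$ joins equally labeled vertices with weight proportional to the product of their degrees. In this setting our guarantee can be stated in terms of the data graph.

\begin{proposition}\label{prop:labels}
Let $G_D$ be connected, and let $\hat G_{ML}$ consist of cliques on disjoint sets $Y_1,\dots,Y_k$, with weights $w_{uv}=a_ua_v$ for some positive numbers $a_u$. Then $\tau(G_D+\hat G_{ML})\le36k\,\tau(G_D)$.
\end{proposition}

With two classes, the flow sweep of the generalized eigenvector is therefore an $O(\tau(G_D)^2)$-approximation, for any number of labeled points and any labeling, correct or not.

\section{Final Remarks}

The spectral relaxation of 2-way constrained clustering is accurate for all CL constraints exactly when minimum cuts and effective conductances in $G$ are comparable. Expansion is one way for this to happen, and a graph made of tight clusters can provide another.

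Two algorithmic questions remain. The flow sweep takes polynomial time, and we do not know whether its guarantee can be achieved in nearly-linear time. We also do not know whether $\tau(G)$ can be estimated in polynomial time within a factor that depends only on $\tau(G)$. Such an estimate would certify a data set before any constraints are collected.

\section{Proof of the Main Inequality}\label{sec:proof}

For an interval $I=[a,b]$, let $x^I=\min\{b,\max\{a,x\}\}$ be the vector $x$ clipped to $I$. Then $\nabla_{uv}x^I$ is the length of the part of $I$ between $x_u$ and $x_v$. For a family of intervals with disjoint interiors, this gives
\begin{equation}\label{eq:clip}
\sum_I\nabla_ex^I\le\nabla_ex\qquad\text{and}\qquad\sum_I\E_2(x^I)\le\E_2(x).
\end{equation}
The vector $(x^I-a)/|I|$ equals $1$ on $\{x\ge b\}$ and $0$ on $\{x\le a\}$. Hence, if $\cp_1\le C\cp_p$ for all pairs of sets, then
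\begin{equation}\label{eq:interval}
c(I)\le C\,|I|^{-p}\,\E_p(x^I).
\end{equation}
This applies in particular with $(p,C)=(1,1)$ and $(p,C)=(2,\tau)$.

Our first lemma bounds $T$ at a single scale.

\begin{lemma}\label{lem:scale}
For every $x$ and $t>0$,
\begin{equation}\label{eq:steps}
T(x,t)\le t\sum_{j\in\mathbb Z}c\bigl([jt,(j+1)t]\bigr).
\end{equation}
If $\cp_1\le C\cp_p$ for all pairs of sets, then
\begin{equation}\label{eq:scale}
T(x,t)\le C\sum_ew_e\min\Bigl\{\nabla_ex,\ \frac{(\nabla_ex)^p}{t^{p-1}}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
After adding a multiple of $t$ to all entries, we may assume $x\ge0$. Let $I_j=[jt,(j+1)t]$ and $y=t\sum_{j\ge0}\mathbf 1_{S_{I_j}}$. If $it\le x_v<(i+1)t$, then $v\in S_{I_j}$ for $j<i$ and $v\notin S_{I_j}$ for $j>i$. So $y_v\in\{it,(i+1)t\}$, and $\|x-y\|_\infty\le t$. The triangle inequality for $\E_1$ gives~\eqref{eq:steps}.

By~\eqref{eq:interval}, the right side of~\eqref{eq:steps} is at most $Ct^{1-p}\sum_ew_e\sum_j(\nabla_ex^{I_j})^p$. For a fixed $e$, the numbers $\nabla_ex^{I_j}$ sum to at most $\nabla_ex$, and each is at most $\min\{t,\nabla_ex\}$. The inner sum is therefore at most $\nabla_ex\cdot\min\{t,\nabla_ex\}^{p-1}$, which gives~\eqref{eq:scale}.
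\end{proof}

For $p=2$ the bound~\eqref{eq:scale} decays like $1/t$, and its integral diverges. Any exponent $p>2$ would make it converge. The key step is that the inequality $\cp_1\le\tau\cp_2$ improves itself to such an exponent.

\begin{lemma}\label{lem:improve}
Let $p=2+1/(20\tau)$. Then $\cp_2(A,B)\le4\cp_p(A,B)$ for all disjoint $A,B$.
\end{lemma}

\begin{proof}
We may assume that $A$ and $B$ are nonempty. Let $x$ be their potential and put $\Gamma=\E_2(x)=\cp_2(A,B)$. The vector $L_Gx$ is nonnegative on $A$, nonpositive on $B$, and zero elsewhere. Its entries sum to zero, and those on $A$ sum to $x^TL_Gx=\Gamma$. Thus $\|L_Gx\|_1=2\Gamma$.

\smallskip\noindent\emph{Step 1: the energy on short edges.}
For $0<\eta\le1$, call an edge \emph{short} if $\nabla_ex\le\eta$ and \emph{long} otherwise. Put
\[
F(\eta)=\sum_{e\text{ short}}w_e(\nabla_ex)^2,\qquad M(\eta)=\sum_{e\text{ long}}w_e\nabla_ex.
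\]
Let $L'$ be the Laplacian of the short edges. Removing a long edge $e$ changes two entries of $L_Gx$, each by $w_e\nabla_ex$. Hence $\|L'x\|_1\le2\Gamma+2M(\eta)$.

Apply~\eqref{eq:scale} with exponent $2$, constant $\tau$ and $t=2\tau\eta$. We obtain a vector $y$ with
\[
\|x-y\|_\infty\le2\tau\eta,\qquad \E_1(y)\le\frac{F(\eta)}{2\eta}+\tau M(\eta).
\]
Since $\nabla_ex\le\eta$ on short edges, $y^TL'x\le\eta\,\E_1(y)$. Therefore
\[
F(\eta)=y^TL'x+(x-y)^TL'x\le\frac{F(\eta)}2+\tau\eta M(\eta)+4\tau\eta\bigl(\Gamma+M(\eta)\bigr),
\]
and so
\begin{equation}\label{eq:reverse}
F(\eta)\le10\,\tau\eta\,\bigl(\Gamma+M(\eta)\bigr).
\end{equation}

\noindent\emph{Step 2: integration over $\eta$.}
Define $\theta\in(0,1)$ by $\theta/(1-\theta)=1/(20\tau)$, and let $Z=\E_{2-\theta}(x)$. For $0<s\le1$ we have
\[
s^{2-\theta}=s^2+\theta s^2\int_s^1\eta^{-1-\theta}\,d\eta
\qquad\text{and}\qquad
s\int_0^s\eta^{-\theta}\,d\eta=\frac{s^{2-\theta}}{1-\theta}.
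\]
We apply these identities with $s=\nabla_ex$, sum over the edges, and use~\eqref{eq:reverse}:
\[
Z=\Gamma+\theta\int_0^1\eta^{-1-\theta}F(\eta)\,d\eta
\le\Gamma+10\tau\theta\int_0^1\eta^{-\theta}\bigl(\Gamma+M(\eta)\bigr)\,d\eta
=\Gamma+\frac{10\tau\theta}{1-\theta}(\Gamma+Z).
\]
The last coefficient equals $1/2$, so $Z\le3\Gamma$.

\smallskip\noindent\emph{Step 3: duality.}
The exponent conjugate to $2-\theta$ is $(2-\theta)/(1-\theta)=p$. If $z=1$ on $A$ and $z=0$ on $B$, then H\"older's inequality gives
\[
\Gamma=z^TL_Gx\le\sum_ew_e\,\nabla_ex\,\nabla_ez\le(3\Gamma)^{1-1/p}\,\E_p(z)^{1/p}.
\]
Hence $\Gamma\le3^{p-1}\E_p(z)$, and $3^{p-1}\le3^{1.05}<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~\eqref{eq:lower} and Lemma~\ref{lem:round} give $\tau\le\rho\le\gamma$ and reduce the claim about the flow sweep to a bound on $\gamma$. We fix a nonconstant $x$ and bound $W(x)$ in three ways.

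\smallskip\noindent\textbf{The first bound.}
By Lemma~\ref{lem:improve}, $\cp_1\le4\tau\cp_p$ for $p=2+1/(20\tau)$. For $s\ge0$,
\[
\int_0^\infty\min\{s,\ s^pt^{1-p}\}\,dt=s^2\Bigl(1+\frac1{p-2}\Bigr)\le21\tau s^2.
\]
Integrating~\eqref{eq:scale} gives $W(x)\le84\tau^2\E_2(x)$. Thus $\gamma\le336\tau^2$.

\smallskip\noindent\textbf{The second bound.}
Shift $x$ so that its minimum is $0$, and write $x=\sum_ig_i\mathbf 1_{U_i}$ with at most $n-1$ nested level sets $U_i$ and gaps $g_i>0$. If $J(e)$ is the set of indices $i$ for which $U_i$ cuts $e$, then $\nabla_ex=\sum_{i\in J(e)}g_i$. In particular $\E_2(x)\ge\sum_ig_i^2\cut_G(U_i)$. When this is applied to the potential of a pair $A,B$, the gaps sum to $1$ and every $U_i$ separates the pair. It follows that $\tau\le n-1$.

For $t>0$, split $x=x'_t+x''_t+x'''_t$, where the three vectors collect the terms with
\[
g_i\le\frac t{2n},\qquad \frac t{2n}<g_i<\frac t{2\tau},\qquad g_i\ge\frac t{2\tau},
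\]
respectively. Since $\|x'_t\|_\infty\le t/2$, we may drop $x'_t$, approximate $x''_t$ within $t/2$, and keep $x'''_t$. By~\eqref{eq:scale},
\[
T(x,t)\le T(x''_t,t/2)+\E_1(x'''_t)\le\frac{2\tau}t\,\E_2(x''_t)+\E_1(x'''_t).
\]
For each edge $e$, using $\nabla_ex''_t\le\nabla_ex$, we have
\begin{align*}
\int_0^\infty(\nabla_ex''_t)^2\,\frac{dt}t&\le\nabla_ex\sum_{i\in J(e)}g_i\int_{2\tau g_i}^{2ng_i}\frac{dt}t=(\nabla_ex)^2\ln\frac n\tau,\\
\int_0^\infty\nabla_ex'''_t\,dt&=2\tau\sum_{i\in J(e)}g_i^2\le2\tau(\nabla_ex)^2.
\end{align*}
Hence $W(x)\le2\tau(1+\ln(n/\tau))\,\E_2(x)$.

\smallskip\noindent\textbf{The third bound.}
Now shift $x$ so that $x^Td=0$, which gives $x^TDx\le\E_2(x)/\lambda_2$. Since $T(x,t)$ is nonincreasing in $t$, equation~\eqref{eq:steps} gives
\[
W(x)\le\sum_{i\in\mathbb Z}2^i\,T(x,2^i)\le\sum_{I\text{ dyadic}}|I|^2c(I).
\]
For $k\ge0$, form the family $\mathcal I_k$ by dividing each of the intervals $\pm[2^j,2^{j+1}]$, $j\in\mathbb Z$, into $2^k$ equal parts. Put $\Sigma_k=\sum_{I\in\mathcal I_k}|I|^2c(I)$. A dyadic interval $I$ that belongs to no $\mathcal I_k$ has $0$ as an endpoint. Its outer half $I'$ belongs to $\mathcal I_0$ and determines $I$, and $|I|^2c(I)\le4|I'|^2c(I')$. Therefore $W(x)\le5\sum_{k\ge0}\Sigma_k$.

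Equations~\eqref{eq:interval} and~\eqref{eq:clip} give $\Sigma_k\le\tau\E_2(x)$. Moreover, $|I|\le2^{-k}|s|$ whenever $s\in I\in\mathcal I_k$. Using~\eqref{eq:interval} with $p=1$, then~\eqref{eq:clip} and Cauchy--Schwarz, we get
\[
\Sigma_k\le\sum_{I\in\mathcal I_k}|I|\,\E_1(x^I)
\le2^{-k}\sum_{uv\in E}w_{uv}\max\{|x_u|,|x_v|\}\,\nabla_{uv}x
\le2^{-k}\sqrt{x^TDx\cdot\E_2(x)}
\le\frac{2^{-k}\E_2(x)}{\sqrt{\lambda_2}}.
\]
With $r=1/(\tau\sqrt{\lambda_2})$, we conclude that $W(x)\le5\tau\E_2(x)\sum_{k\ge0}\min\{1,2^{-k}r\}$. For $s>0$,
\[
\ln(1+s)-\ln(1+s/2)\ge\frac{s/2}{1+s}\ge\frac{\min\{1,s\}}4.
\]
By telescoping, the sum over $k$ is at most $4\ln(1+r)$. Thus $\gamma\le80\tau\ln(1+r)$.
\end{proof}

\section{Additional Proofs}\label{sec:additional}

\subsection{Cut approximations}

\begin{proof}[Proof of Theorem~\ref{thm:sparsifier}]
For $s>0$ let $N_G(y,s)=\sum_ew_e(\nabla_ey-s)_+$, and define $N_{\tilde G}$ in the same way. We have $(\nabla_ey-s)_+=\nabla_ey-\min\{\nabla_ey,s\}$. The set of $r$ for which $\{r<y\le r+s\}$ cuts $e$ has measure $2\min\{\nabla_ey,s\}$. Hence
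\[
N_G(y,s)=\int_\R\cut_G(\{y>r\})\,dr-\frac12\int_\R\cut_G(\{r<y\le r+s\})\,dr.
\]
Each of the two terms is at most $\E_1(y)$, and each changes by at most an $\varepsilon$ fraction when $G$ is replaced by $\tilde G$. So
\begin{equation}\label{eq:hinge}
|N_{\tilde G}(y,s)-N_G(y,s)|\le2\varepsilon\,\E_1(y).
\end{equation}

Fix a nonconstant $x$. Name the two graphs $G_1,G_2$ so that $a=\E_2^{G_1}(x)^{1/2}$ is at least $b=\E_2^{G_2}(x)^{1/2}$. Both graphs are connected, so $b>0$, and we may assume $a>b$. Let $\beta=4b/(a-b)$. If $y$ attains $T(x,t)$, then $|\nabla_ey-\nabla_ex|\le2t$ for every pair $e$. Applying~\eqref{eq:hinge} with $s=(\beta+2)t$ gives
\[
N_{G_1}\bigl(x,(\beta+4)t\bigr)\le N_{G_2}(x,\beta t)+2\varepsilon\,T(x,t).
\]
Integrating over $t>0$, we obtain
\[
\frac{(a-b)^2}8=\frac{a^2}{2(\beta+4)}-\frac{b^2}{2\beta}\le2\varepsilon W(x)\le\frac{\varepsilon\gamma(G)}2\,\E_2(x).
\]
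This is the first inequality. The second follows from $2\sqrt{336}<37$.

For optimality, take the triangle with $w_{12}=1$ and $w_{13}=w_{23}=\varepsilon$, which has $\tau\le2$. Moving the weight of edge $23$ to edge $13$ gives an $\varepsilon$-cut approximation. The vector $(-\sqrt\varepsilon,\sqrt\varepsilon,1)$ has energy at most $8\varepsilon$, and the move increases its energy by $4\varepsilon^{3/2}$.
\end{proof}

\subsection{Lower bounds}

For a finite set $X\subset\R$, let $P_X$ be the path that joins consecutive points of $X$. We view its edges as intervals and give each edge the weight $1/\text{length}$. For $a<b$ in $X$, let $g(a,b)$ be the greatest length of an edge in $[a,b]$.

\begin{lemma}\label{lem:path}
$\tau(P_X)=\max\,(b-a)/g(a,b)$, where the maximum is over $a<b$ in $X$.
\end{lemma}

\begin{proof}
The vertices of $A\cup B$ split the path into segments, and both capacities are minimized separately on each segment. A segment $[a,b]$ with one end in $A$ and the other in $B$ contributes $1/g(a,b)$ to $\cp_1$ and $1/(b-a)$ to $\cp_2$. The other segments contribute nothing. This gives the upper bound, and singletons $A,B$ attain it.
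\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use a finite Cantor construction. The only \emph{block} of level $0$ is $[0,1]$. For $j<h$, the middle $1/m$ fraction of each block of level $j$ becomes an edge, and the two remaining intervals become blocks of level $j+1$. Each block of level $h$ is divided into $m$ equal edges. The resulting path $G$ has $(m+1)2^h$ vertices. There are $2^j$ blocks of level $j$, each of length
\[
\ell_j=2^{-j}(1-1/m)^j\ge2^{-j}/4,
\]
and the edges created from them have length $\ell_j/m$.

Given vertices $a<b$, consider the smallest block containing $[a,b]$. Then $[a,b]$ contains an edge created from that block, so $g(a,b)\ge(b-a)/m$. Equality holds for $[0,1]$. By Lemma~\ref{lem:path}, $\tau=m$.

Let $H$ join the two ends of each block of level $j$ with weight $m/\ell_j$, for $0\le j\le h$. Route each edge of $H$ along the path. An edge $e$ created at level $j$ carries the load $\sum_{i\le j}m/\ell_i\le2m/\ell_j=2w_e$. Hence $\phi(G,H)\ge1/2$. The position vector $x_v=v$ has
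\[
x^TL_Gx=1,\qquad x^TL_Hx=m\sum_{j=0}^h2^j\ell_j\ge\frac{m(h+1)}4.
\]
Therefore $\rho\ge m(h+1)/8$.

Finally, all weights are at most $4m2^h$, so $\vol(V)\le8m(m+1)4^h\le16m^24^h$. The path has total resistance $1$, so every $z$ with $z^Td=0$ satisfies
\[
z^TDz\le\vol(V)(\max z-\min z)^2\le\vol(V)\,\E_2(z).
\]
Thus $1/\sqrt{\lambda_2}\le m2^{h+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Fix an integer $q\ge5$ with $q/2>(2q)^{1-\delta}$, and let $h$ be large. A $q$-adic subinterval of $[0,1]$ of depth $j$ has length $q^{-j}$ and is named by its digits $z_1,\dots,z_j\in\{0,\dots,q-1\}$. For $\sigma\in\{1,3\}^h$, call an interval of depth $j\le h$ \emph{alive} if $z_i\ne\sigma_i$ for all $i\le j$. Starting from $[0,1]$, divide every alive interval of depth less than $h$ into its $q$ children. The undivided intervals are the edges of a path $P_\sigma$ of the form $P_X$.

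Every $q$-adic interval $I$ either lies inside an edge of $P_\sigma$, or is divided and has a child that is an edge. So $I$ overlaps an edge of length at least $|I|/q$. For vertices $a<b$, the interval $[a,b]$ contains a $q$-adic interval of length at least $(b-a)/(2q)$, and it contains every edge that it overlaps. By Lemma~\ref{lem:path}, $\tau(P_\sigma)\le2q^2$.

Form $G$ from the $2^h$ paths by identifying their left ends to a vertex $v_0$ and their right ends to a vertex $v_1$. Then $2^h\le n\le(2q)^h$. We claim that $\tau(G)\le18q^2$. Let $y$ be the potential of a pair $A,B$. One of the three open thirds of $[0,1]$, say $(a,b)$, contains neither $y_{v_0}$ nor $y_{v_1}$. In each $P_\sigma$ take a minimum cut between $\{y\ge b\}$ and $\{y\le a\}$. By~\eqref{eq:interval}, its weight is at most $18q^2\,\E_2^{P_\sigma}(y)$. These cuts agree on $v_0$ and $v_1$, so they combine into a cut of $G$ that separates $A$ from $B$. This proves the claim.

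Let $H$ be the single edge $v_0v_1$, with weight $1$. Each path has an edge of weight $q$, so $\phi(G,H)\le q2^h$. The position vector $x$ is harmonic away from $v_0$ and $v_1$. It is therefore the unique minimizer of the Rayleigh quotient, up to scaling and adding a constant.

Call the intervals of depth $h$ \emph{cells}. Any two adjacent cells are both alive for some $\sigma$. Indeed, in each position their digits are equal, consecutive, or $q-1$ and $0$, so one of $1$ and $3$ avoids both. Now let $S$ be a nontrivial sweep cut. Up to complementation, $v_0\in S$, $v_1\notin S$, and $\{x<r\}\subseteq S\subseteq\{x\le r\}$ for some multiple $r\in[0,1]$ of $q^{-h}$. Choose $\sigma$ so that the one or two cells touching $r$ are alive. They are edges of $P_\sigma$, and $S$ cuts one of them. Thus $\cut_G(S)\ge q^h$ and $\cut_H(S)=1$. The ratio of $S$ exceeds $\phi(G,H)$ by a factor of at least $(q/2)^h/q$, which is at least $n^{1-\delta}$ for large $h$.
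\end{proof}

\subsection{Clusters and labels}

\begin{proof}[Proof of Proposition~\ref{prop:clusters}]
Let $x$ be the potential of $A,B$, and put $\Gamma=\E_2(x)$. Let $\bar x$ replace $x$ on each cluster by its degree-weighted mean, and let $z=x-\bar x$. By hypothesis $z^TDz\le\Gamma/\mu$. Since $L_G\preceq2D$,
\[
\E_2(\bar x)\le2\Gamma+4z^TDz\le6\Gamma/\mu.
\]
Apply~\eqref{eq:interval} in $Q$ to $\bar x$ and the interval $[1/3,2/3]$. This gives a union of clusters $S$ that contains $\{\bar x\ge2/3\}$, avoids $\{\bar x\le1/3\}$, and has $\cut_G(S)\le54\,\tau(Q)\Gamma/\mu$. Every vertex $v$ in $A\setminus S$ or $B\cap S$ has $|z_v|\ge1/3$, so these vertices have total degree at most $9\Gamma/\mu$. Moving them across the cut separates $A$ from $B$ with weight at most $63\,\tau(Q)\Gamma/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Let $x$ be the potential of $A,B$ in $G=G_D+\hat G_{ML}$. Put $\alpha_i=\sum_{u\in Y_i}a_u$ and $m_i=\alpha_i^{-1}\sum_{u\in Y_i}a_ux_u$. Then
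\[
\E_2^{\hat G_{ML}}(x)=\sum_{i=1}^k\sum_{u\in Y_i}\alpha_ia_u(x_u-m_i)^2.
\]
Divide $[0,1]$ into $2k$ equal intervals, and select $k$ of them that have no $m_i$ in their interior. For a selected interval $J$, let $[a,b]$ be its middle third. Let $U_J$ be a minimum cut in $G_D$ that contains $\{x\ge b\}$ and avoids $\{x\le a\}$. It separates $A$ from $B$. By~\eqref{eq:interval} and~\eqref{eq:clip},
\[
\sum_J\cut_{G_D}(U_J)\le36k^2\,\tau(G_D)\,\E_2^{G_D}(x).
\]

Call $u\in Y_i$ \emph{misplaced} by $J$ if $m_i>b$ and $u\notin U_J$, or if $m_i<a$ and $u\in U_J$. Every edge of $\hat G_{ML}$ cut by $U_J$ has a misplaced endpoint, and the degree of $u$ in $\hat G_{ML}$ is at most $\alpha_ia_u$. If $J$ misplaces $u$, then an outer third of $J$ lies between $x_u$ and $m_i$. The number of such $J$ is therefore at most $\lfloor6k|x_u-m_i|\rfloor\le36k^2(x_u-m_i)^2$. It follows that
\[
\sum_J\cut_{\hat G_{ML}}(U_J)\le36k^2\,\E_2^{\hat G_{ML}}(x).
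\]
Adding the two bounds and averaging over the $k$ selected intervals gives $\cp_1(A,B)\le36k\,\tau(G_D)\cp_2(A,B)$.
\end{proof}

\end{document}
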